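\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\given}{\mathbin{\vert}}
\newcommand{\ddim}{\mathtt{d}_\rho}
\newcommand{\dmon}{\overline{\mathtt{d}}_\rho}
\newcommand{\Alg}{\textsf{\upshape Alg}}
\newcommand{\regret}{\mathrm{Regret}}

\title{A Short Proof of the Regret Bound\\ for Interactive Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brukhim, Dud\'ik, Pacchiano and Schapire that bounds regret in \emph{interactive estimation} by a polynomial in the \emph{dissimilarity dimension}. The proof consists of one greedy selection and one integral. It uses no outside results, treats noisy and deterministic rewards together, and gives the original bounds with the same or smaller constants. The greedy step also yields their bound on the number of bad queries and their PAC guarantees. In the noisy PAC guarantee we correct the scale at which the dimension is measured, and we show by an example that a correction is necessary.
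\end{abstract}

\section{Introduction}

We revisit \emph{interactive estimation}, a learning protocol due to \citet{bdps} that includes structured bandits and correlational statistical queries. A learner searches for a hidden target by proposing candidates, and each proposal earns a noisy reward that measures how much it resembles the target.

The main theorem of \citep{bdps} concerns any algorithm whose queries rate themselves highly and fit the past expected rewards up to a total squared error $C$. It bounds the regret after $T$ steps by $1+12d^{1.25}\sqrt{CT}$ when $C\ge\ln(2T)$, and by $1+12d^{1.5}$ when $C=0$, where $d$ is the dissimilarity dimension.

The original proof \citep[Appendices A.4--A.6]{bdps}, the only one we know of, has several stages. It partitions the suboptimality gaps into geometric intervals and builds a graph for each interval. The number of edges is bounded from below by Markov's inequality and from above by Tur\'an's theorem. Summing over the intervals bounds the number of bad queries. Two rearrangement lemmas, one for each regime of $C$, then turn this count into regret.

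Our proof has two steps. First, a backward greedy pass shows that few queries have their gap in any one narrow window. Second, we slide the window. Each query stays inside it over a distance proportional to its gap, so the integral of the window count bounds the regret directly.

The paper contributes the following:
\begin{itemize}
\item \textbf{Short proof.} We prove the regret theorem in full (Theorem~\ref{thm:regret}) without Tur\'an's theorem, a partition into intervals, a count of bad queries, or the rearrangement lemmas. The whole argument is in Appendices~\ref{app:window} and~\ref{app:regret}.
\item \textbf{Bad queries, PAC bounds.} The other two general guarantees of \citep{bdps} follow from the same window count (Corollary~\ref{cor:bad} and Theorem~\ref{thm:pac}), with one correction to the PAC statement.
\item \textbf{Limits of the analysis.} A separate example shows that the PAC statement needs correcting, and that the exponent $1.25$ is the best possible under the hypotheses of the theorem (Proposition~\ref{prop:limits}). The upper bounds do not depend on this example.
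\end{itemize}

\textbf{Related work.\;\;}
From \citep{bdps} we keep the idea of comparing queries whose gaps agree up to a factor $1+1/\sqrt d$, the triangle inequality that connects such queries to the dimension, and the reduction used for PAC learning. Grouping the queries of a consistent learner by their correlation with the target goes back at least to \citet{szorenyi}.

Both of our tools are standard. The greedy pass is the usual way of finding a large independent set in a degenerate graph (compare \citet{sw}). The count it gives is analogous to the one that \citet{rvr} prove for the eluder dimension; see also \citep[Lemma 5.1]{fr}. Integrating a count over thresholds is also familiar from eluder analyses, such as \citep[Proposition 21]{liu}. Our contribution is to apply these tools to a sliding window, which makes the remaining stages of the original proof unnecessary.

\section{Setting}\label{sec:setting}

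We use the model and notation of \citep{bdps}, and the statement numbers of its arXiv version. An instance consists of a set $\Z$ of \emph{alternatives}, an \emph{evaluation function} $\rho:\Z\times\Z\to[-1,1]$, not necessarily symmetric, and a hidden \emph{target} $z^*\in\Z$. At step $t$ the learner queries some $z_t\in\Z$. It sees a reward $r_t\in[-1,1]$ which, given $z_t$, is independent of the past and has mean $\rho(z_t\given z^*)$.

Fix an \emph{optimality level} $\alpha\le\rho(z^*\given z^*)$. The \emph{gap} of step $t$ and the \emph{regret} are
\[
 g_t=\alpha-\rho(z_t\given z^*),\qquad \regret(T,\alpha)=\sum_{t=1}^T g_t .
\]
Every gap is at most $2$. The query $z_t$ is \emph{$\epsilon$-bad} if $g_t>\epsilon$, so only $\epsilon\le 2$ is of interest. We write $[n]=\{1,\dots,n\}$.

\begin{definition}[Dissimilarity dimension, \citep{bdps}]\label{def:dim}
A sequence $u_1,\dots,u_m\in\Z$ is a \emph{witness at scale} $y>0$ if $\rho(u_i\given u_i)\ge\alpha$ for every $i$ and, for some $c\le\alpha-y$,
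\[
 \bigl|\rho(u_i\given u_j)-c\bigr|\le \frac{y}{\sqrt m}\qquad\text{whenever } i<j .
\]
The \emph{dissimilarity dimension} $\ddim(\Z,\alpha,y)$ is the greatest length of such a witness. Its \emph{monotonic} version is $\dmon(\Z,\alpha,\epsilon)=\max_{y\ge\epsilon}\ddim(\Z,\alpha,y)$.
\end{definition}

The target alone is a witness, so these dimensions are at least $1$. We assume that the dimension in each statement is finite, since otherwise there is nothing to prove.

\section{Algorithms and upper bounds}\label{sec:upper}

The results apply to every algorithm with the following two properties.

\begin{definition}[\citep{bdps}]\label{def:alg}
An algorithm has \emph{$\alpha$-large self-evaluations} if its queries satisfy
\begin{equation}\label{eq:self}
 \rho(z_t\given z_t)\ge\alpha\qquad\text{for all } t\in[T].
\end{equation}
It has \emph{decaying estimation error}, with parameter $0\le C_{T,\delta}=o(T)$, if with probability at least $1-\delta$ the following holds for $C=C_{T,\delta}$:
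\begin{equation}\label{eq:error}
 \sum_{s<t}\bigl(\rho(z_s\given z_t)-\rho(z_s\given z^*)\bigr)^2\le C\qquad\text{for all } t\in[T].
\end{equation}
\end{definition}

The main example in \citep{bdps} is least squares over the alternatives with $\rho(z\given z)\ge\alpha$. When the rewards equal their means, this algorithm satisfies \eqref{eq:error} with $C=0$. As in the proofs of \citep{bdps}, the \emph{deterministic setting} means that the rewards equal their means and \eqref{eq:error} always holds with $C=0$.

All of our upper bounds rest on one lemma, which involves no randomness.

\begin{lemma}[Few queries per window]\label{lem:window}
Let $z_1,\dots,z_T$ satisfy \eqref{eq:self} and \eqref{eq:error}. Let $\epsilon>0$, $d=\dmon(\Z,\alpha,\epsilon)$ and $q=1+1/\sqrt d$. Then for every $x\ge\epsilon$, the set $S_x=\{t\in[T]: x<g_t\le qx\}$ satisfies
\[
 |S_x|\le d+\frac{4d^2C}{x^2}.
\]
\end{lemma}

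The proof, in Appendix~\ref{app:window}, selects the latest query in the window, discards the earlier ones whose expected rewards it predicts poorly, and repeats. Condition \eqref{eq:error} limits the number discarded in each round. The dimension limits the number of rounds, because $d+1$ selected queries would form a witness.

Integrating the lemma over $x$ gives the main theorem (Appendix~\ref{app:regret}). Its last two claims are exactly \citep[Theorem 6]{bdps}.

\begin{theorem}[Regret]\label{thm:regret}
Let $\delta>0$, $T\ge1$ and $d=\dmon(\Z,\alpha,1/T)$. Suppose that $\Alg$ has both properties of Definition~\ref{def:alg}, and write $C=C_{T,\delta}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
 \regret(T,\alpha)\le 1+4d^{1.5}+6d^{1.25}\sqrt{CT}.
\end{equation}
If $C\ge\ln(2T)$, then on the same event $\regret(T,\alpha)\le1+12d^{1.25}\sqrt{CT}$. In the deterministic setting the regret is at most $1+4d^{1.5}$, and hence at most $1+12d^{1.5}$.
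\end{theorem}

Summing the lemma over adjacent windows instead gives \citep[Lemma 5]{bdps}, with the constants $12$ and $36$ lowered to $8$ and $17$ (Appendix~\ref{app:bad}).

\begin{corollary}[Few bad queries]\label{cor:bad}
Under the assumptions of Lemma~\ref{lem:window}, with $\epsilon\le2$, at most
\[
 2d^{1.5}\ln(4/\epsilon)+8d^{2.5}C/\epsilon^2
\]
queries are $\epsilon$-bad. If $C\ge\ln(2T)$, this number is at most $17d^{2.5}C/\epsilon^2$.
\end{corollary}

For PAC learning we use the reduction of \citep[Algorithm 2]{bdps} unchanged. It runs $\Alg$ for $T$ steps and draws $n_1$ indices independently and uniformly from $[T]$. It repeats each of the corresponding queries $n_2$ times, and outputs a candidate $\hat z$ with the highest average reward. Here
\[
 n_1=\lceil\log_2(4/\delta)\rceil,\qquad n_2=\lceil128\ln(8n_1/\delta)/\epsilon^2\rceil .
\]

\begin{theorem}[PAC generalization]\label{thm:pac}
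Let $\epsilon\in(0,2]$ and $\delta\in(0,1)$, and let $\Alg$ have both properties of Definition~\ref{def:alg}.
\begin{enumerate}
\item[(a)] Let $d=\dmon(\Z,\alpha,3\epsilon/4)$ and $C=C_{T,\delta/2}$. If $C\ge\ln(2T)$ and $T\ge64d^{2.5}C/\epsilon^2$, then $\rho(\hat z\given z^*)\ge\alpha-\epsilon$ with probability at least $1-\delta$. The reduction makes $T+O(\ln^2(2/\delta)/\epsilon^2)$ queries.
\item[(b)] In the deterministic setting, let $d=\dmon(\Z,\alpha,\epsilon)$ and $T>2d^{1.5}\ln(4/\epsilon)$. Then a query $\hat z$ with the highest of the first $T$ rewards satisfies $\rho(\hat z\given z^*)\ge\alpha-\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pac}. This is \citep[Theorem 7]{bdps} with one difference. Part (a) is printed there with $d=\dmon(\Z,\alpha,\epsilon)$, although its proof counts $3\epsilon/4$-bad queries and so requires the dimension at scale $3\epsilon/4$.

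\section{Limits of the analysis}\label{sec:limits}

\citet{bdps} ask whether the factor $d^{1.25}$ can be improved to $d$. One construction shows both that Definition~\ref{def:alg} alone does not allow this, and that the printed form of their PAC statement does not hold (see Appendix~\ref{app:limits} for the proof).

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] There are instances and algorithms satisfying the assumptions of Theorem~\ref{thm:regret}, with $C\ge\ln(2T)$ and $d$ arbitrarily large, for which $\regret(T,\alpha)\ge d^{1.25}\sqrt{CT}/100$.
\item[(b)] Theorem~\ref{thm:pac}(a) becomes false if $d$ is replaced by $\dmon(\Z,\alpha,\epsilon)$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The regret bound for interactive estimation follows from counting the queries in one window and integrating over the position of the window. For the class of algorithms it covers, its exponent of $d$ is optimal. The algorithm in our example is deliberately wasteful, however, and we do not know whether least squares itself admits a bound linear in $d$. A proof would have to use more about that algorithm than \eqref{eq:self} and \eqref{eq:error}.

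\appendix

\section{Missing proofs of Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

The window $(x,qx]$ has half-width $w=x/(2\sqrt d)$ and midpoint $y=x+w=(2\sqrt d+1)w$. Put $c=\alpha-y$, so that $|\rho(z_s\given z^*)-c|\le w$ for all $s\in S_x$.

Starting from $S_x$, repeat the following round until no index remains. \emph{Select} the largest remaining index $t$, and remove it together with every remaining $s<t$ for which
\[
 \bigl|\rho(z_s\given z_t)-\rho(z_s\given z^*)\bigr|>w .
\]
By \eqref{eq:error}, a round removes at most $1+C/w^2=1+4dC/x^2$ indices. It is therefore enough to show that there are at most $d$ rounds.

If $s<t$ are both selected, then $s$ survived the round of $t$, and so
\[
 \bigl|\rho(z_s\given z_t)-c\bigr|\le 2w=\frac{y}{\sqrt d+1/2}\le\frac{y}{\sqrt{d+1}} .
\]
In view of \eqref{eq:self}, any $d+1$ selected queries, listed in order of time, would form a witness at scale $y\ge\epsilon$. This contradicts $d=\dmon(\Z,\alpha,\epsilon)$. \qed

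\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Work on the event \eqref{eq:error} and apply Lemma~\ref{lem:window} with $\epsilon=1/T$. Let $\tau\ge1/T$. An index $t$ lies in $S_x$ exactly when $g_t/q\le x<g_t$. If $g_t>\tau$, the part of this interval above $\tau$ has length
\[
 \min\Bigl\{\frac{g_t}{1+\sqrt d},\ g_t-\tau\Bigr\}\ge\frac{g_t-\tau}{2\sqrt d}.
\]
Sum over these $t$. Since $S_x$ is empty for $x\ge2$, we get
\[
 \regret(T,\alpha)-T\tau
 \;\le\;\sum_{t:\,g_t>\tau}(g_t-\tau)
 \;\le\;2\sqrt d\int_\tau^\infty|S_x|\,\mathrm{d}x
 \;\le\;4d^{1.5}+\frac{8d^{2.5}C}{\tau}.
\]
The choice $\tau=1/T+3d^{1.25}\sqrt{C/T}$ gives \eqref{eq:main}, and $C=0$ gives the deterministic claim.

Finally, suppose that $C\ge\ln(2T)$, so $\sqrt C\ge2/3$. If $T\ge\sqrt d$, then $4d^{1.5}\le6d^{1.25}\sqrt{CT}$ and the remaining claim follows from \eqref{eq:main}. If $T<\sqrt d$, then $\regret(T,\alpha)\le2T\le3d^{1.25}\sqrt{CT}$. \qed

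\subsection{Proof of Corollary~\ref{cor:bad}}\label{app:bad}

The indices of the $\epsilon$-bad queries are covered by the sets $S_{\epsilon q^i}$ with $i\ge0$ and $\epsilon q^i<2$. We have $\ln q\ge1-1/q\ge1/(2\sqrt d)$. Hence there are at most $1+2\sqrt d\ln(2/\epsilon)\le2\sqrt d\ln(4/\epsilon)$ such sets, and $\sum_{i\ge0}q^{-2i}\le(1-1/q)^{-1}\le2\sqrt d$. Adding up the bounds of Lemma~\ref{lem:window} proves the first claim. For the second, $C\ge\ln2>2/3$ implies
\[
 2\ln(4/\epsilon)=\ln(16/\epsilon^2)\le\frac{16}{e\,\epsilon^2}\le\frac{9C}{\epsilon^2},
\]
so the logarithmic term is at most $9d^{2.5}C/\epsilon^2$. \qed

\subsection{Proof of Theorem~\ref{thm:pac}}\label{app:pac}

Given Corollary~\ref{cor:bad}, the argument is that of \citep{bdps}. For (b), the corollary shows that some query is not $\epsilon$-bad, so neither is the query with the highest reward.

For (a), with probability at least $1-\delta/2$ the number of $3\epsilon/4$-bad queries is at most $17\cdot\frac{16}{9}d^{2.5}C/\epsilon^2\le T/2$. In that case, all $n_1$ candidates are $3\epsilon/4$-bad with probability at most $2^{-n_1}\le\delta/4$.

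Hoeffding's inequality \citep{hoeffding} states that an average of $n$ independent variables in $[-1,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-n\eta^2/2}$. So all $n_1$ averages are within $\epsilon/8$ of their means, except with probability at most $2n_1e^{-n_2\epsilon^2/128}\le\delta/4$. Outside these three failure events, the gap of $\hat z$ is at most $3\epsilon/4+2\cdot\epsilon/8=\epsilon$. The number of queries is $T+n_1n_2$. \qed

\section{Missing proofs of Section~\ref{sec:limits}}\label{app:limits}

\subsection{Proof of Proposition~\ref{prop:limits}}

\textbf{Construction.}
For an integer $k\ge1$, let $n=900k^2$ and $w=1/(5k)=6/\sqrt n$. Let $\Z$ be the disjoint union of $\{z^*\}$, $\B=[k]\times[n]^3$, and a set $\G$ that is empty in part (a) and countably infinite in part (b). Take $\alpha=1$ and $\rho(z\given z)=1$ for all $z$. For $z'\ne z$, set
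\[
 \rho(z\given z')=
 \begin{cases}
  1&\text{if } z=z^*,\\
  w&\text{if } z\in\G,\\
  -(3i+\ell)w&\text{if } z=(i,a)\in\B.
 \end{cases}
\]
In the last case, if $z'=(i,a')$ with the same $i$, then $\ell\in\{0,1,2\}$ is the length of the longest common prefix of $a$ and $a'$. For all other $z'$, $\ell=0$. Every value lies in $[-1,1]$.

\textbf{Dimension.}
Let $d=\dmon(\Z,1,1/T)$ in part (a), for any $T\ge1$, and $d=\dmon(\Z,1,1)$ in part (b). We claim that $n\le d\le n+1$. The points $(1,(j,1,1))$, $j\in[n]$, form a witness at scale $1$ with $c=-3w$, which gives the lower bound.

Suppose that $u_1,\dots,u_m$ is a witness at scale $y$ with $m\ge n+2$, where $y\ge1$ in part (b). For $s<t$,
\[
 -1\le\rho(u_s\given u_t)\le1-y+y/\sqrt m .
\]
This forces $y\le3$. The right-hand side is less than $1$, and in part (b) it is at most $1/\sqrt m<w$. So in both parts $u_1,\dots,u_{m-1}$ are distinct elements of $\B$. The values $\rho(u_s\given u_t)$, $s<t$, are integer multiples of $w$ that differ by at most $2y/\sqrt m<w$, so they are all equal. Thus $u_1,\dots,u_{m-1}$ have the same $i$, and every two of their words have the same prefix length $\ell$. These words differ pairwise in position $\ell+1$, so $m-1\le n$, a contradiction.

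\textbf{Algorithm.}
Let $\Alg$ query each element of $\B$ once. Afterwards it repeats $z^*$ in part (a), and queries distinct elements of $\G$ in part (b). Condition \eqref{eq:self} is clear.

We check \eqref{eq:error} for an arbitrary target $u\in\Z$. For $s<t$, the difference $\rho(z_s\given z_t)-\rho(z_s\given u)$ can be nonzero in only two ways. One is $z_s=u\ne z^*$, which happens for at most one $s$. The other is that $z_s=(i,a)\ne u$ shares $i$ and $a_1$ with $z_t$ or with $u$. This happens for at most $2n^2$ values of $s$, and the difference is then at most $2w$ in absolute value. The sum of squares is therefore at most $4+8n^2w^2\le300n$.

So we may take $C_{T,\delta}=\max\{300n,\ln(2T)\}$. At both horizons used below, this equals $C=300n$. Since $n\ge900$ and $\sqrt n=30k$,
\begin{equation}\label{eq:size}
 d^{2.5}C\le300n(n+1)^{2.5}\le10^4kn^3 .
\end{equation}

\textbf{Part (a).}
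Take $T=kn^3$. All $T$ gaps exceed $1$, so \eqref{eq:size} gives $\regret(T,1)\ge T\ge d^{1.25}\sqrt{CT}/100$.

\textbf{Part (b).}
Take $\epsilon=1$, $k=2n_2$ and $T=10^6kn^3$. Then $T\ge64d^{2.5}C/\epsilon^2$ by \eqref{eq:size}. Let the rewards outside $\B$ equal their means. Let the reward of $(i,a)$ be $-1$ with probability $(3i+2)w/(1+2w)\le i/k$, and $2w$ otherwise. Its mean is $-3iw$, as required.

With probability $n^3/T=10^{-6}/k$, the first candidate drawn by the reduction is an element of $\B$ with $i=1$. Given this, all $n_2$ of its rewards equal $2w$ with probability at least $1-n_2/k=1/2$. It then beats every candidate from $\G$, so $\hat z\in\B$ and $\rho(\hat z\given z^*)<0=\alpha-\epsilon$. The reduction thus fails with probability at least $10^{-6}/(4n_2)$. Since $n_2=O(\ln(1/\delta))$ as $\delta\to0$, this exceeds $\delta$ for all sufficiently small $\delta$. \qed

\end{document}
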